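# Submodular Function Minimization over Totally Ordered Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the totally ordered semigroups, commutative or not, over which submodular functions can be minimized with polynomially many oracle calls. If some elements $a<b$ satisfy $a+b=b+a=b+b$, exponentially many calls are necessary. Over every other totally ordered semigroup, one and the same algorithm finds a minimizer in strongly polynomial time. It applies only additions and comparisons, counted at unit cost, to the function values.

## 1 Introduction

A *totally ordered semigroup* is a totally ordered set $S$ with an associative addition such that $x\le y$ implies $z+x\le z+y$ and $x+z\le y+z$. We do not assume a zero, inverses, cancellation, or commutativity. Given a set $U$ of $n\ge1$ elements, we call $f:2^U\to S$ *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y) \tag{1}$$

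holds for every ordered pair of subsets $X,Y\subseteq U$. The task is to find a minimizer of $f$, given an oracle for its values.

For $S=\mathbf R$, strongly polynomial algorithms are due to Grötschel–Lovász–Schrijver [6], Iwata–Fleischer–Fujishige [9], and Schrijver [13]. Schrijver asked whether multiplications and divisions can be avoided. Iwata [8] answered this with a *fully combinatorial* algorithm, which only adds, subtracts, and compares, and observed that it works over any totally ordered additive group. Faster fully combinatorial algorithms were given by Iwata–Orlin [10] and recently by Kamiyama [11], who needs $\mathrm O(n^5)$ oracle calls and $\mathrm O(n^6)$ operations. With unrestricted real arithmetic, Ene–Nguyen [2] need only $\mathrm O(n^2\log n)$ oracle calls.

Inequality (1) does not involve subtraction either. We may therefore ask over which semigroups $S$ the problem remains tractable. If $S$ is commutative and cancellative, a fully combinatorial algorithm can be run on formal differences. Without cancellation, the comparison of formal differences need not be transitive, and marginal values and base polyhedra lose their meaning. The minimizers need not even form a lattice. For example, over $(\mathbf R,\min)$ every nonincreasing function is submodular.

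This paper answers the question for every $S$. We call $(a,b)$ an *absorbing pair* if

$$a<b\qquad\text{and}\qquad a+b=b+a=b+b .$$

If $S$ has such a pair, one can hide the value $a$ at an arbitrary subset and give all the others the value $b$. A deterministic algorithm then needs $2^n-1$ oracle calls. Our main result, Theorem 5.3, is that **this is the only obstruction**. If $S$ has no absorbing pair, a minimizer can be found with $\mathrm O(n^4\log n)$ oracle calls and $\mathrm O(n^4\log^3n)$ additions and comparisons in $S$, together with polynomially many ordinary arithmetic operations on auxiliary numbers. The algorithm does not depend on $S$.

The criterion is easy to check. The following semigroups have no absorbing pair.

- The monomials $ct^d$ with $c>0$, ordered by their values for large $t$, where a sum is replaced by its leading term. This is the setting of an oracle that reports only the leading term of a cost. Cancellation fails, since $1+t=2+t=t$.
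- Any totally ordered semigroup that is cancellative on at least one side. Examples are the countable ordinals under ordinal addition, words under concatenation ordered by length and then lexicographically, and noncommutative totally ordered groups.
- The semigroups $(\mathbf R\cup\{-\infty\},+)$ and $(\mathbf R,\min)$.

In contrast, $(\mathbf R\cup\{+\infty\},+)$, $(\mathbf R,\max)$, and addition that saturates at a positive bound all have absorbing pairs.

In a noncommutative semigroup, (1) is a genuine condition even for nested sets. For noncommutative groups, diminishing returns gives a second natural definition, which puts no condition on nested sets. We show that it is tractable over every totally ordered group as well.

Optimization over ordered semigroups has a long history, including algebraic assignment and flow problems [1, 14] and valued constraint satisfaction [12]. More recently, Fujishige–Mizutani [5] studied the minimizers of ordinally submodular functions, and Fox–Woodruff [3] minimized symmetric real submodular functions by comparisons alone. We know of no earlier polynomial algorithm for general submodular functions over the class considered here, even in the commutative case.

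We borrow the graph of implications among minimizers from [8, 9]. We also borrow Hölder's idea [7] of measuring an element by comparing its multiples with those of a unit; see Fuchs [4]. Hölder's theorem itself does not apply, because $S$ need not be cancellative or Archimedean. The new ingredient is a single comparison that yields an implication whatever its outcome. One outcome guarantees that all the remaining function values can be measured by integers. The other guarantees that a certain set is included in no minimizer better than the best set already seen.

Section 2 collects facts about ordered semigroups. Section 3 gives the outer algorithm, and Section 4 its procedure Grow. Section 5 proves the upper and lower bounds, and Section 6 treats diminishing returns in groups.

## 2 Ordered Semigroups

From now on we write the operation of $S$ as a product, so that $x^k$ stands for the sum of $k$ copies of $x$. A factor with exponent zero is omitted. An absorbing pair is then a pair $x<y$ with $xy=yx=y^2$.

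**Lemma 2.1** *If $xy\le yx$, every word $w$ consisting of $i$ letters $x$ and $j$ letters $y$ satisfies $x^iy^j\le w\le y^jx^i$. In particular, for any $x,y\in S$, the element $(xy)^q$ lies between $x^qy^q$ and $y^qx^q$.*

*Proof.* Replacing a factor $yx$ by $xy$ never increases a word. Such replacements lead from $y^jx^i$ to $w$, and from $w$ to $x^iy^j$. For the second assertion, interchange the roles of $x$ and $y$ if necessary. ■

**Lemma 2.2** *If $S$ has no absorbing pair, then $x<y$ implies $x^j<y^j$ for every $j\ge1$.*

*Proof.* Both $xy$ and $yx$ are at most $y^2$, and one of them is smaller than $y^2$. Hence $x^2\le\min\{xy,yx\}<y^2$, which proves the assertion when $j$ is a power of two. If $x^j=y^j$ for some $j$, then
$$x^{j+1}=y^jx=y\,(y^{j-1}x)\ge y\,x^j=y^{j+1}.$$
Equality would thus hold for all larger exponents, which is impossible. ■

The next lemma is the only way in which the algorithm uses the absence of absorbing pairs.

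**Lemma 2.3** *Suppose $S$ has no absorbing pair. If $m\le a\le c$ satisfy $cm\le mc$ and $c^pm^{t+1}\ge a^tc^{p+1}$ for some $p,t\ge1$, then $m=a$.*

*Proof.* Put $y=c^pm^{t+1}$. By Lemma 2.1,
$$y\ge a^tc^{p+1}\ge m^tc^{p+1}\ge c^{p+1}m^t\ge y .$$
Thus equality holds throughout, and every word with $p+1$ letters $c$ and $t$ letters $m$ equals $y$. It follows that
$$ym=(c^{p+1}m^t)\,m=cy,\qquad cy=c\,(m^tc^{p+1})=(cm^tc^p)\,c=yc .$$
Since $mc\ge cm$, we also have $my\ge ym=cy\ge my$. Therefore $ym=cy=yc=my$.

Put $j=p+t+1$ and $x=m^j$, so that $x\le y\le c^j$. Applying $ym=cy$ and $my=yc$ repeatedly, we obtain $yx=c^jy\ge y^2$ and $xy=yc^j\ge y^2$. Hence $xy=yx=y^2$. As there is no absorbing pair, $x=y$. This gives $m^j=a^tc^{p+1}\ge a^j$, and Lemma 2.2 yields $m=a$. ■

## 3 An Algorithm without Subtractions

Throughout this section and the next, $S$ has no absorbing pair and $f:2^U\to S$ is submodular.

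The algorithm remembers a set of least value among all those it has evaluated, and outputs this set when it stops. As in [8], it also maintains a subset $Z\subseteq U$ and a directed acyclic graph $D=(V,F)$. The vertices of $D$ represent disjoint nonempty subsets of $U\setminus Z$. For $X\subseteq V$, let $\Gamma(X)$ be the union of the subsets represented by $X$. An *ideal* is a vertex set with no outgoing arc, and $\mathcal D$ denotes the lattice of ideals. The sets $Z\cup\Gamma(X)$ with $X\in\mathcal D$ are the *candidates*, and
$$g(X)=f(Z\cup\Gamma(X))$$
is submodular on $\mathcal D$. We start with $Z=\emptyset$, $V=U$, and $F=\emptyset$, so that every subset of $U$ is a candidate.

An iteration proceeds as follows. If $V=\emptyset$, it evaluates $f(Z)$ and stops. Otherwise, put $\nu=|V|$. For $v\in V$, let $R(v)$ be the smallest ideal containing $v$, and let $T(v)$ be the largest ideal not containing $v$. Since $D$ is acyclic, the sets
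$$R(v),\quad R(v)\setminus\{v\},\quad T(v),\quad T(v)\cup\{v\}\qquad(v\in V)$$
are ideals, and they include $\emptyset$ and $V$. We call them *probes*. The algorithm evaluates $g$ at all the probes. Let $a$ be the smallest and $b$ the largest of these values. An ideal $W$ is called *improving* if it minimizes $g$ and $g(W)<a$.

We may assume

$$ab\le ba. \tag{2}$$

Otherwise, for the duration of the iteration, we reverse the arcs of $D$, replace $g$ by $g^*(X)=g(V\setminus X)$, and replace the product by $x\circ y=yx$. Indeed,
$$g^*(X)\circ g^*(Y)=g(V\setminus Y)\,g(V\setminus X)\ge g^*(X\cup Y)\,g^*(X\cap Y)=g^*(X\cap Y)\circ g^*(X\cup Y).$$
This change creates no absorbing pair. It replaces the probes and the improving ideals by their complements, and it preserves $a$ and $b$.

Among $\emptyset$ and the sets $R(v)$, the algorithm selects a set $P$ of largest value. Put $c=g(P)$, so that $a\le c\le b$. It then calls $\mathsf{Grow}(g,P)$, which returns an ideal $Y\supseteq P$ such that

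$$P\subsetneq Y\subseteq W\quad\text{for every improving ideal }W\supseteq P. \tag{3}$$

In particular, $Y=P$ means that no improving ideal includes $P$. If $Y=P=\emptyset$, the algorithm stops. In the remaining cases, (3) provides a *rule* that every improving ideal $W$ obeys and that $P$ violates.

- If $Y=P=R(v)$, the rule is $v\notin W$.
- If $P=\emptyset$ and $w\in Y$, the rule is $w\in W$.
- If $P=R(v)$ and $w\in Y\setminus P$, the rule is that $v\in W$ implies $w\in W$.

If we passed to $g^*$, taking complements turns this into a rule for $g$, which is again of one of these three forms.

The iteration ends by discarding the candidates that violate the rule. For the first form, it restricts $D$ to $T(v)$. For the second, it moves $\Gamma(R(w))$ into $Z$ and removes $R(w)$ from $D$. For the third, it inserts the arc $(v,w)$ and contracts the resulting strong component, if any.

**Lemma 3.1** *Provided that* Grow *satisfies* (3), *the algorithm stops within $n^2+n+1$ iterations and outputs a minimizer of $f$.*

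*Proof.* Consider the $n^2+n$ statements about a set $X\subseteq U$ of the forms "$i\notin X$," "$i\in X$," and "$i\in X$ implies $j\in X$," where $i,j\in U$ are distinct. Each rule makes one more of these statements true for all candidates. As the family of candidates only shrinks, at most $n^2+n$ rules are imposed.

Suppose the output is not a minimizer. Then $a>\min f$ in every iteration. Fix a minimizer of $f$, and suppose it is a candidate $Z\cup\Gamma(W)$ at the start of an iteration. We have $V\ne\emptyset$, since otherwise this minimizer would be evaluated. Moreover, $W$ is improving. By (3), the iteration does not stop, and the minimizer remains a candidate. By induction the algorithm never stops, a contradiction. ■

The values of $g$ need not lie between $a$ and $b$, but they obey the following bounds.

**Lemma 3.2** *Every value $x$ of $g$ satisfies $a^\nu x\le c^{\nu+1}$ and $b^\nu x\ge a^{\nu+1}$.*

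*Proof.* Let $x=g(X)$. Take a chain of ideals $\emptyset=X_0\subset\cdots\subset X_j=X$ in which each step adds one vertex, and put $x_i=g(X_i)$. If $X_i=X_{i-1}\cup\{v\}$, submodularity gives
$$x_{i-1}\,g(R(v))\ge g(R(v)\setminus\{v\})\,x_i,\qquad g(T(v))\,x_i\ge x_{i-1}\,g(T(v)\cup\{v\}).$$
Hence $ax_i\le x_{i-1}c$ and $bx_i\ge x_{i-1}a$. By induction,
$$a^jx\le x_0c^j\le c^{j+1},\qquad b^jx\ge x_0a^j\ge a^{j+1}.$$
Multiply these on the left by $a^{\nu-j}\le c^{\nu-j}$ and $b^{\nu-j}\ge a^{\nu-j}$, respectively. ■

## 4 The Growing Procedure

This section constructs Grow and proves (3). We retain the notation of Section 3 and assumption (2). The procedure uses the integers
$$q=10\nu^3,\qquad k=(\nu+2)q,\qquad L=2k+q,\qquad N=2L .$$
For $0\le p\le\ell$, we write $\langle\ell,p\rangle=a^{\ell-p}b^p$. By Lemma 2.1, this is a smallest word of length $\ell$ in $a$ and $b$ with $p$ letters $b$. We also put $e=\langle2k,k\rangle$ and $\psi(t)=(4\nu+3)t-2t^2$.

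**Procedure** $\mathsf{Grow}(g,P)$:

**Step 1:** If $b^Na^{N+1}\ge a^Nb^{N+1}$, return $P$.

**Step 2:** For $X\in\mathcal D$, define
$$h(X)=\max\{p\mid 0\le p\le L,\ \langle L,p\rangle\le e\,g(X)^q\},\qquad \rho(X)=h(X)+\psi(|X|).$$
Return an ideal $Y$ that minimizes $\rho$ among the ideals including $P$. ■

The function $h$ is evaluated only on demand. We will see that it is well defined and that $\rho$ is an ordinary integer-valued submodular function. We first justify Step 1.

**Lemma 4.1** *If $b^Na^{N+1}\ge a^Nb^{N+1}$, then $g(W)\ge a$ for every ideal $W\supseteq P$.*

*Proof.* Suppose $m=g(W)<a$. Submodularity for the ordered pair $(W,P)$ gives $mc\ge cm$. We will derive the remaining hypothesis of Lemma 2.3. We repeatedly use the fact that, by (2), moving a letter $a$ to the left of an adjacent $b$ does not increase a word.

For $s\ge1$, the assumption gives $b^Na^{N+s}\ge a^Nb^{N+1}a^{s-1}\ge a^{N+s-1}b^{N+1}$. By induction on $s$,

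$$b^{Ns}a^{N+s}\ge a^Nb^{(N+1)s}. \tag{4}$$

Lemma 3.2 gives $b^\nu m\ge a^{\nu+1}$. Hence, for $r\ge1$,
$$b^{\nu r}m^r\ge b^{\nu(r-1)}a^{\nu+1}m^{r-1}\ge a^{\nu+1}b^{\nu(r-1)}m^{r-1}.$$
By induction on $r$,

$$b^{\nu r}m^r\ge a^{(\nu+1)r}. \tag{5}$$

Take $r=N+1$, $s=\nu r+1$, and $K=Ns+\nu r$. Then $(\nu+1)r=N+s$ and $(N+1)s=K+1$. Thus (5) and (4) yield
$$b^Km^{N+1}\ge b^{Ns}a^{N+s}\ge (a^Nb)\,b^K .$$
Applying this inequality $M=\nu K+1$ times, we obtain

$$b^Km^{(N+1)M}\ge(a^Nb)^Mb^K\ge a^{NM}b^{K+M}. \tag{6}$$

It remains to pass from $b$ to $c$. Put $p=(\nu+1)K$ and $t=(N+1)M-1$. Lemma 3.2 with $x=b$ gives $c^p\ge(a^\nu b)^K\ge a^{\nu K}b^K$. Together with (6), this implies
$$c^pm^{t+1}\ge a^{\nu K+NM}b^{K+M}=a^tb^{p+1}\ge a^tc^{p+1}.$$
Lemma 2.3 now gives $m=a$, a contradiction. ■

In Lemmas 4.2–4.4, we assume that the procedure reaches Step 2, that is, $b^Na^{N+1}<a^Nb^{N+1}$. The words in $a$ and $b$ then serve as a ruler.

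**Lemma 4.2** *Let $w$ and $w'$ be words in $a$ and $b$ of the same length, at most $N$. If $w$ has fewer letters $b$ than $w'$, then $w<w'$.*

*Proof.* Choose a word $z$ such that $w'z$ has $N$ letters $a$ and $N+1$ letters $b$. Then $wz$ has length $2N+1$ and at most $N$ letters $b$. By $a\le b$ and Lemma 2.1,
$$wz\le b^Na^{N+1}<a^Nb^{N+1}\le w'z .$$
This excludes $w\ge w'$. ■

The factor $e$ brings every function value within the range of this ruler.

**Lemma 4.3** *Every value $x$ of $g$ satisfies $\langle L,2q\rangle\le ex^q<\langle L,2k\rangle$.*

*Proof.* Let $\ell<N$. If $p\ge\nu$, Lemmas 3.2 and 2.1 give
$$\langle\ell,p\rangle\,x\ge a^{\ell-p}b^{p-\nu}a^{\nu+1}\ge\langle\ell+1,\,p-\nu\rangle .$$
If $\ell-p\ge\nu+1$, Lemmas 2.1, 3.2, and 4.2 give
$$\langle\ell,p\rangle\,x\le b^pa^{\ell-p}x\le b^pa^{\ell-p-\nu}b^{\nu+1}<\langle\ell+1,\,p+\nu+2\rangle .$$
Apply each inequality $q$ times, starting from $e=\langle2k,k\rangle$. After $i<q$ steps, we have $p=k-i\nu\ge\nu$ in the first case and $\ell-p=k-i(\nu+1)\ge\nu+1$ in the second. Thus every step is legitimate. The final values of $p$ are $k-q\nu=2q$ and $k+q(\nu+2)=2k$, respectively. ■

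**Lemma 4.4** *The function $h:\mathcal D\to\{0,\dots,L\}$ is well defined and has the following properties.*

- **(H1)** *If $g(X)\le g(X')$, then $h(X)\le h(X')$.*
- **(H2)** *$h(X)+h(X')\ge h(X\cap X')+h(X\cup X')-4$ for all $X,X'\in\mathcal D$.*
- **(H3)** *$\max h-\min h\ge q$.*

*Proof.* By Lemma 4.3, $h$ is well defined and $1\le h(X)\le L-2$. Property (H1) is immediate. By Lemmas 2.1 and 4.2, probes of values $a$ and $b$ have $h=k$ and $h=k+q$, respectively. This proves (H3).

To prove (H2), put $x=g(X)$, $y=g(X')$, $i=h(X)$, and $j=h(X')$. Then
$$\langle L,i\rangle\le ex^q<\langle L,i+1\rangle,\qquad \langle L,j\rangle\le ey^q<\langle L,j+1\rangle .$$
Lemma 4.2 lets us move $e$ across a word of length $L$ at the cost of one letter $b$. Hence
$$e^2x^qy^q\ge e\,\langle L,i\rangle\,y^q\ge\langle L,i-1\rangle\,ey^q\ge\langle L,i-1\rangle\langle L,j\rangle,$$
$$e^2x^qy^q\le e\,\langle L,i+1\rangle\,y^q\le\langle L,i+2\rangle\,ey^q\le\langle L,i+2\rangle\langle L,j+1\rangle .$$
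Thus $e^2x^qy^q$ is bounded below and above by words of length $N$ with $i+j-1$ and $i+j+3$ letters $b$, respectively. By symmetry, the same is true of $e^2y^qx^q$. By Lemma 2.1, it is therefore true of $e^2(xy)^q$.

Apply this also to $x'=g(X\cap X')$ and $y'=g(X\cup X')$. Submodularity gives $e^2(xy)^q\ge e^2(x'y')^q$. Hence a word of length $N$ with $h(X)+h(X')+3$ letters $b$ is at least a word of length $N$ with $h(X\cap X')+h(X\cup X')-1$ letters $b$. Now (H2) follows from Lemma 4.2. ■

The rest of the argument involves integers only.

**Lemma 4.5** *Let $h:\mathcal D\to\mathbf Z$ satisfy* (H1)–(H3). *Then $\rho(X)=h(X)+\psi(|X|)$ is submodular on $\mathcal D$. If $Y$ minimizes $\rho$ among the ideals including $P$, then $P\subsetneq Y\subseteq W$ for every minimizer $W$ of $g$ that includes $P$.*

*Proof.* For nested ideals, the submodular inequality for $\rho$ is an equality. For any other pair, it follows from (H2) and
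$$\psi(|X|)+\psi(|X'|)-\psi(|X\cap X'|)-\psi(|X\cup X'|)=4\,|X\setminus X'|\,|X'\setminus X|\ge4 .$$
Note also that $\psi(0)=0$, $\psi(\nu)\le5\nu^2$, and $\psi(t)-\psi(t-1)\ge5$ for $1\le t\le\nu$.

By (H1), $W$ minimizes $h$. Hence (H2) gives $h(W\cap Y)\le h(Y)+4$. If $Y\not\subseteq W$, we would have $\rho(W\cap Y)<\rho(Y)$, contrary to the choice of $Y$. Thus $Y\subseteq W$.

Put $\varepsilon(X)=h(X)-h(W)\ge0$. By (H2), $\varepsilon(X\cup X')\le\varepsilon(X)+\varepsilon(X')+4$. Every ideal is empty or a union of at most $\nu$ sets $R(v)$. By (H1) and the choice of $P$, both $\varepsilon(\emptyset)$ and all $\varepsilon(R(v))$ are at most $\varepsilon(P)$. Hence (H3) implies $q\le\nu(\varepsilon(P)+4)$, which gives $\varepsilon(P)\ge10\nu^2-4>5\nu^2$. Therefore
$$\rho(W)\le h(W)+5\nu^2<h(P)\le\rho(P),$$
and $Y\ne P$. ■

**Theorem 4.6** *The ideal returned by* Grow *satisfies* (3).

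*Proof.* If the procedure returns in Step 1, no improving ideal includes $P$, by Lemma 4.1. Otherwise, Lemmas 4.4 and 4.5 apply. ■

## 5 Complexity

We now count the operations and prove the lower bound. An *operation in $S$* is a comparison or one application of the semigroup operation.

**Lemma 5.1** *Step 2 of* Grow *reduces to one minimization of a submodular function $2^V\to\mathbf Z$ whose values are nonnegative and $\mathrm O(n^5)$. Each evaluation of this function takes one oracle call for $f$ and $\mathrm O(\log^2n)$ operations in $S$.*

*Proof.* We use the standard extension from a lattice of sets to all subsets; compare [13]. For $X\subseteq V$, let $\overline X$ be the smallest ideal including $X\cup P$. Put $C=L+5\nu^2$ and
$$\rho'(X)=\rho(\overline X)+C|\overline X|-C|X| .$$
Since $0\le\rho\le C$, the function $\rho(X)+C|X|$ is nondecreasing and submodular on $\mathcal D$. We also have $\overline{X\cup X'}=\overline X\cup\overline{X'}$ and $\overline{X\cap X'}\subseteq\overline X\cap\overline{X'}$. Hence $\rho'$ is submodular on $2^V$. Moreover, $\rho'(X)\ge\rho(\overline X)$, with equality when $X=\overline X$. Thus, if $X$ minimizes $\rho'$, we may return $Y=\overline X$.

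The elements $\langle L,p\rangle$ increase with $p$, so $h(\overline X)$ can be found by binary search. Since $L=\mathrm O(n^4)$, this takes $\mathrm O(\log n)$ comparisons. Each element compared is computed by repeated doubling with $\mathrm O(\log n)$ operations in $S$. ■

The lower bound is the familiar needle-in-a-haystack argument.

**Lemma 5.2** *Suppose $S$ has an absorbing pair. For every randomized algorithm making at most $t$ oracle calls, there is a submodular function $2^U\to S$ on which it finds a minimizer with probability at most $(t+1)/2^n$.*

*Proof.* Let $(a,b)$ be an absorbing pair. For $W\subseteq U$, put $f_W(W)=a$ and $f_W(X)=b$ for $X\ne W$. If $X\ne Y$, then
$$f_W(X)f_W(Y)=b^2\ge f_W(X\cap Y)f_W(X\cup Y).$$
The case $X=Y$ is trivial, so $f_W$ is submodular.

Fix the random choices of the algorithm and answer $b$ to each of its calls, allowing at most $t$ of them. If $W$ is neither queried nor output in this run, the run on $f_W$ is identical and fails. Thus the algorithm succeeds for at most $t+1$ choices of $W$. Averaging completes the proof. ■

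**Theorem 5.3** *Let $S$ be a totally ordered semigroup.*

1. *If $S$ has an absorbing pair, minimizing submodular functions $2^U\to S$ requires $2^n-1$ oracle calls deterministically, and $\Omega(2^n)$ calls with bounded error.*
2. *If $S$ has no absorbing pair, the algorithm of Section 3 minimizes every submodular function $2^U\to S$. It can be implemented deterministically with $\mathrm O(n^4\log n)$ oracle calls, $\mathrm O(n^4\log^3n)$ operations in $S$, and polynomially many arithmetic operations on auxiliary numbers. Every element of $S$ that it forms is a word of length $\mathrm O(n^4)$ in the function values.*

*Proof.* The first assertion follows from Lemma 5.2. For the second, Lemma 3.1 and Theorem 4.6 show that the algorithm is correct and performs $\mathrm O(n^2)$ iterations. Apart from Step 2 of Grow, an iteration takes $\mathrm O(n)$ oracle calls and $\mathrm O(n)$ operations in $S$.

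Ene–Nguyen [2] give a deterministic algorithm that minimizes a real submodular function on at most $n$ elements with $\mathrm O(n^2\log n)$ evaluations and polynomially many exact real arithmetic operations. Applying it to the function $\rho'$ of Lemma 5.1 gives the stated bounds. The longest words are those in Step 1, of length $2N+1$. ■

The result of [2] is needed only for the exponents. We may minimize $\rho'$ by the fully combinatorial algorithm of [8] or [11] instead. The total number of operations is then still polynomial in $n$, and the auxiliary computation needs only additions, subtractions, and comparisons of integers. In neither version is an element of $S$ ever subtracted.

## 6 Diminishing Returns in Groups

Let $G$ be a totally ordered group, that is, a totally ordered semigroup that is also a group. We say that $f:2^U\to G$ has *diminishing returns* if

$$f(X\cap X')^{-1}f(X)\ge f(X')^{-1}f(X\cup X')\qquad\text{for all }X,X'\subseteq U. \tag{7}$$

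This is equivalent to (1) when $G$ is commutative, but not in general. Our algorithm adapts to it with a simpler ruler.

**Theorem 6.1** *Over any totally ordered group, a function with diminishing returns can be minimized within the bounds on oracle calls and operations of Theorem 5.3(2), where inversion also counts as an operation.*

*Proof.* Run the algorithm of Section 3 without passing to $g^*$. By Lemma 3.1, it suffices to implement Grow so that (3) holds.

Put $d=a^{-1}b$ and $u(X)=a^{-1}g(X)$. Let $X$ and $X\cup\{v\}$ be ideals with $v\notin X$. Applying (7) to the pairs $(X\cup\{v\},T(v))$ and $(R(v),X)$ gives
$$d^{-1}\le g(X)^{-1}g(X\cup\{v\})\le d .$$
Since $1\le u(\emptyset)\le d$, every ideal satisfies $d^{-\nu}\le u(X)\le d^{\nu+1}$. If $d=1$, then $g$ is constant, and we return $P$.

Otherwise $d>1$, and we define $h(X)\in\{0,\dots,L\}$ by
$$d^{\,h(X)-\nu q}\le u(X)^q<d^{\,h(X)-\nu q+1}.$$
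It can be evaluated by binary search with $\mathrm O(\log^2n)$ operations. Property (H1) is clear, and the probes with $u=1$ and $u=d$ give (H3). Inequality (7) also holds for $u$. Raising it to the power $q$ and using Lemma 2.1, we obtain
$$d^{\,h(X)-h(X\cap X')+1}\ge\bigl(u(X\cap X')^{-1}u(X)\bigr)^q\ge\bigl(u(X')^{-1}u(X\cup X')\bigr)^q\ge d^{\,h(X\cup X')-h(X')-1}.$$
This proves (H2).

The proof of Lemma 4.5 uses $g$ only through (H1) and the choice of $P$. Hence Step 2 with this $h$ satisfies (3). The operations are counted as in Section 5. ■
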